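# Instance-optimal differentially private anonymized histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case $\ell_1$ error of releasing an anonymized histogram with differential privacy is known up to constant factors. We give one $\epsilon$-differentially private mechanism that is optimal, up to an absolute constant, in a neighborhood of *every* histogram and for *every* $\epsilon>0$. Its guarantee is pointwise: if $d$ items must be added or removed to change whether the $i$th largest count is at least $r$, then the output answers this question wrongly with probability at most $e^{-\epsilon d/2}$. On power-law histograms and on histograms with few distinct counts, the error is polynomially smaller than the worst-case rate. The mechanism also improves worst-case bounds. For $n$ items, it attains the sharp $\ell_1$ error $(1+o(1))\sqrt{8n}\,e^{-\epsilon}$ as $n,\epsilon\to\infty$. For $1/n\le\epsilon\le1$, it lowers the squared error from $O(\sqrt n/\epsilon^2)$ to the optimal $\Theta(\sqrt n/\epsilon^{3/2})$. It needs no bound on $n$ and, for fixed $\epsilon$, runs in time sublinear in $n$.

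## 1 Introduction

The anonymized histogram of a dataset records how often its labels occur and forgets the labels. We write it as a non-increasing sequence of non-negative integers $h=(h_1,h_2,\ldots)$ with finite sum $n$. The *prevalence* $\varphi_r(h)$ is the number of counts equal to $r$, and the *cumulative prevalence* $\varphi_{r^+}(h)$ is the number of counts that are at least $r$. Let $t=t(h)$ be the number of distinct positive counts, so that $t\le\sqrt{2n}$. For example, the dataset $\{(a,5),(b,2),(c,0),(d,5)\}$ has $h=(5,5,2,0,\ldots)$, $n=12$ and $t=2$.

Suresh [1] and Manurangsi [2] determined the order of the $\ell_1$ error of private release on the hardest histograms of size $n$. The main applications call for finer guarantees.

**Password frequency lists:** These lists are highly skewed, and the success of a guessing attack is governed by the few largest counts [3]. One wants the error to reflect the skew, and each large count to be accurate individually.

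**Degree distributions:** Sorted degree sequences contain long stretches of equal values. Hay et al. [4] showed that this repetition reduces the squared error. It is natural to ask for the best error that the shape of a given sequence permits.

**Symmetric properties:** Many estimators of symmetric properties are linear in the prevalences [1]. Some depend on only a few cumulative prevalences, and a bound on the total error says little about those.

## 2 Differential privacy

### 2.1 Definitions

Let $\ell_1(g,h)=\sum_i|g_i-h_i|$ and $\ell_2^2(g,h)=\sum_i(g_i-h_i)^2$. As in [1, 2], two histograms are *neighbors* if their $\ell_1$ distance is one. A randomized map $\mathcal M$ from histograms to histograms is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal M(h)\in E)\le e^\epsilon\Pr(\mathcal M(h')\in E)+\delta$$
for all neighbors $h,h'$ and all sets $E$. It is $\epsilon$-DP if this holds with $\delta=0$ [5]. Throughout,
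$$m=\lceil1/\epsilon\rceil,\qquad \Lambda=1+\ln m,\qquad x_+=\max(x,0).$$

### 2.2 Distance measure

A *cell* is a pair $c=(i,r)$ of positive integers, and $i$ is its *rank*. Cells are ordered coordinatewise. We identify $h$ with its Young diagram $\{(i,r):r\le h_i\}$. Histograms are then the finite downward-closed sets of cells, and $\ell_1(g,h)=|g\triangle h|$. Histograms at distance $k$ are joined by $k$ neighbor steps, passing through $g\cap h$. A *run* is a maximal set of ranks with equal counts. There are $t+1$ runs, including the infinite run of zeros.

**Definition 1.** The *depth* $d_h(c)$ is the least number of items that must be added or removed to change whether $c\in h$. Explicitly,
$$d_h(i,r)=\begin{cases}\sum_{j\le i}(r-h_j)_+&\text{if }r>h_i,\\[2pt] \sum_{j\ge i}(h_j-r+1)_+&\text{if }r\le h_i.\end{cases}$$

**Definition 2.** Let $\omega_i(h)$ be the largest increase in the $i$th largest count that can be caused by adding at most $m$ items, and let
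$$W(h)=\sum_{i\ge1}\omega_i(h)=|\{c\notin h:d_h(c)\le m\}|.$$

In the terminology of Asi and Duchi [6], depth is an inverse sensitivity and $\omega_i$ is a one-sided local modulus of continuity. For $\epsilon\le1$, such a modulus measures the difficulty of estimating $h_i$ alone with the entire privacy budget.

**Lemma 1** (Appendix B). *If $\epsilon\ge1$, then $W(h)=t+1$. For every $\epsilon>0$:*

*(a) $m\Lambda/4\le W(h)\le(t+1)m\Lambda$.*

*(b) $W(h)=O(\sqrt{nm\Lambda}+m\Lambda)$.*

*(c) If $n\ge m$ and $h_i\le Cni^{-s}$ for all $i$, where $s>1$, then $W(h)=O_{C,s}\big(m(n/m)^{1/(s+1)}+m\log 2n\big)$.*

## 3 Previous and new results

### 3.1 Anonymized histogram estimation

**Previous results:** Hay et al. [4] combined Laplace noise with isotonic regression. Their squared error is $O(t\log^3n/\epsilon^2)$, and $O(\sqrt n/\epsilon^2)$ in the worst case (see [1]). Blocki, Datta and Bonneau [3] obtained $\ell_1$ error $O(\sqrt n/\epsilon)$ from the exponential mechanism, and gave an efficient $(\epsilon,\delta)$-DP version. Aldà and Simon [7] proved a lower bound of $\Omega(\sqrt{n/\epsilon})$ for small $\epsilon=\Omega(1/n)$.

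The main theorem of Suresh [1] gives expected $\ell_1$ error
$$O(\sqrt n\,e^{-c\epsilon})\ \text{ for }\epsilon>1,\qquad O\Big(\sqrt{\tfrac n\epsilon\log\tfrac2\epsilon}\Big)\ \text{ for }\Omega(1/n)\le\epsilon\le1,$$
for a constant $c>0$. The running times are $\tilde O(\sqrt n)$ and $\tilde O(\sqrt{n/\epsilon}+1/\epsilon)$, respectively.

Manurangsi [2] improved the first bound to the tight $O(\sqrt n\,e^{-\epsilon})$, and showed that the second is tight for $\epsilon>(\log n)/n$. That algorithm uses a public upper bound on $n$. Without one it incurs an extra error $e^{-\Omega(n)}$, and [2] asks whether this term can be avoided. Ghazi et al. [8] obtained error $\tilde O_\epsilon(\sqrt n)$ in the shuffle and pan-private models.

**New results:** By [2], the order of the worst-case $\ell_1$ error cannot be lowered. We determine the optimal error around each histogram. Let $q\in(0,1)$ be the unique solution of
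$$1+q^{-1}-q=e^\epsilon.\tag{1}$$
Since $qe^\epsilon=1+q-q^2$ and $1-q^2e^\epsilon=(1-q)(1-q^2)$, we have
$$q\le\tfrac54e^{-\epsilon}\qquad\text{and}\qquad q\le e^{-\epsilon/2}.\tag{2}$$

**Theorem 1** (Appendices A, C, D). *For every $\epsilon>0$, the mechanism CornerHist of Section 4 is $\epsilon$-DP. For every input $h$ and every cell $c$, its output $H$ satisfies*
$$\Pr(c\in H\triangle h)\le q^{d_h(c)}\le e^{-\epsilon d_h(c)/2}.\tag{3}$$
*Furthermore,*
$$\mathbb E[\ell_1(h,H)]=O\big(e^{-\epsilon}W(h)\big).$$
*Given $h$ in prevalence form, the expected running time is $\tilde O(W(h))$.*

Running times count arithmetic operations on reals and uniform random draws, and $\tilde O$ hides a polylogarithm of $W(h)$. Lemma 1 turns the theorem into the following bounds, up to constants.

| Setting | Guarantee of [1, 2] | Theorem 1 |
|---|---|---|
| $\epsilon\ge1$ | $\sqrt n\,e^{-\epsilon}$ | $(t+1)e^{-\epsilon}$ |
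| $\epsilon\le1$ | $\sqrt{(n/\epsilon)\log(2/\epsilon)}$ | $(t+1)\,\epsilon^{-1}\log(2/\epsilon)$ |
| $1/n\le\epsilon\le1$, $h_i=O(ni^{-s})$, $s>1$ | $\epsilon^{-1}(n\epsilon)^{1/2}\sqrt{\log(2/\epsilon)}$ | $\epsilon^{-1}\big((n\epsilon)^{1/(s+1)}+\log 2n\big)$ |

CornerHist uses no bound on $n$, and $t+1=O(\sqrt n)$ for all $n\ge1$. The first row therefore answers the question from [2].

No private mechanism is best at each single input, because a constant mechanism has zero error at one of them. We therefore compare mechanisms on small neighborhoods, a local minimax approach related to [6, 9]. Let
$$\mathcal N(h)=\{\text{histograms }g:\ h_i\le g_i\le h_i+\omega_i(h)\text{ for all }i\}.$$

**Theorem 2** (Appendices D.1, E.1). *For every $h$, every $\epsilon>0$, and every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ with $\delta\le1/(6m)$,*
$$\max_{g\in\mathcal N(h)}\mathbb E[\ell_1(g,\mathcal M(g))]\ge\frac{e^{-\epsilon}W(h)}{350}.$$
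*For CornerHist, the same maximum is $O(e^{-\epsilon}W(h))$.*

Thus a competitor that is told the neighborhood in advance, and is allowed approximate DP, gains only a constant factor. We also obtain two new worst-case results.

**Theorem 3** (Appendices D.2, E.2). *Consider the minimax expected error of $\epsilon$-DP mechanisms over histograms with at most $n$ items, where $n\ge1$.*

*(a) For $\epsilon\ge1$, the minimax $\ell_1$ error is $\big(1+O(e^{-\epsilon}+n^{-1/2})\big)\sqrt{8n}\,e^{-\epsilon}$.*

*(b) For $1/n\le\epsilon\le1$, the minimax $\ell_2^2$ error is $\Theta(\sqrt n/\epsilon^{3/2})$.*

*CornerHist attains both bounds.*

We do not determine the leading constant of the $\ell_1$ error for small $\epsilon$.

**Individual counts:** A cell that lies $z$ steps beyond the boundary of $h$, on either side and along either axis, has depth at least $z$. Hence (3) gives, for all $i,r,z\ge1$,
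$$\Pr(|H_i-h_i|\ge z)\le2q^z,\qquad\Pr(|\varphi_{r^+}(H)-\varphi_{r^+}(h)|\ge z)\le2q^z.\tag{4}$$
A single release therefore gives each count and each cumulative prevalence expected error $O(1/\epsilon)$.

**Optimality of the exponent:** Suppose an $\epsilon$-DP mechanism errs on every cell with probability at most $\rho^{d_h(c)}$, where $\rho<1$. Comparing the inputs $\emptyset$ and $(r,0,\ldots)$ at the cell $(1,r)$ gives $1-\rho\le e^{\epsilon r}\rho^r$ for all $r$. So $\rho\ge e^{-\epsilon}$, and the exponent in (3) is optimal within a factor of two.

**Releasing the total:** The theorem of [1] also returns an estimate $N$ of $n$. Such an estimate lets us remove the additive term $m\Lambda$ of Lemma 1(b), which matters only when $n<m\Lambda$.

**Corollary 1** (Appendix F). *There is a $2\epsilon$-DP mechanism with expected time $\tilde O(W(h))$ whose output $(H',N)$ satisfies $\mathbb E|N-n|=1/\sinh\epsilon$ and*
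$$\mathbb E[\ell_1(h,H')]=O\big(e^{-\epsilon}\min\{W(h),\,n+m\}\big).$$
*For $n=\Omega(m)$, this error is $O(e^{-\epsilon}\sqrt{nm\Lambda})$.*

After halving $\epsilon$, this recovers the error and time bounds of [1, Theorem 1] over their whole range.

### 3.2 Symmetric property estimation

A linear estimator has the form $\hat f(h)=\sum_{r\ge1}f_r\varphi_r(h)$. Set $f_0=0$. In [1], the cost of privacy is bounded by the Lipschitz constant of $\hat f$ times the worst-case $\ell_1$ error. Theorem 1 gives an instance-dependent bound, and a second bound with no factor of $\sqrt n$.

**Corollary 2** (Appendix F). *For every linear estimator, the output $H$ of CornerHist satisfies*
$$\mathbb E|\hat f(H)-\hat f(h)|\le\min\Big\{O\big(e^{-\epsilon}W(h)\big)\sup_r|f_r-f_{r-1}|,\ \ \frac4\epsilon\sum_r|f_r-f_{r-1}|\Big\}.$$

## 4 CornerHist

### 4.1 Approach

Two unsuccessful attempts explain the design.

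**A high-error algorithm:** Output a histogram $g$ with probability proportional to $q^{\ell_1(g,h)}$. This is the exponential mechanism [10], which was applied to histograms in [3]. It is private, but finely jagged outputs are so numerous that they dominate. For $h=\emptyset$ and small $\epsilon$, its error is $\sum_r rq^r/(1-q^r)=\Theta(m^2)$, whereas $W(\emptyset)=\Theta(m\Lambda)$.

**An incorrect algorithm:** Block each cell outside $h$ independently with probability $1-q$, and output the largest diagram with no blocked cell. A cell $c\notin h$ appears with probability exactly $q^{d_h(c)}$, which is the accuracy we want. However, the output always contains $h$, so the algorithm is not private.

### 4.2 The output distribution

The second attempt outputs $g\supseteq h$ with probability $q^{|g\setminus h|}(1-q)^{t(g)+1}$, since the $t(g)+1$ minimal cells outside $g$ must be blocked. We keep the factor $1-q$ per corner and allow deviations on both sides of $h$. CornerHist outputs each histogram $g$, of any size, with probability
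$$\Pr(H=g)=\frac{\mu_h(g)}{Z_h},\qquad \mu_h(g)=(1-q)^{t(g)}\,q^{\ell_1(g,h)},\qquad Z_h=\sum_g\mu_h(g).\tag{5}$$
The sum is finite because $\sum_gq^{|g|}=\prod_r(1-q^r)^{-1}<\infty$.

This is an exponential mechanism with a non-uniform base measure, as permitted in [10]. Penalties on the number of jumps are familiar in statistics as Potts priors. Our contribution is the particular weight $1-q$, and the proof that with it the accuracy of the blocking algorithm survives on both sides of every $h$.

Lebeda and Wu [11] also analyze an exponential mechanism over downward-closed sets through its marginals. Their order is a tree, and their argument uses the conditional independence of disjoint subtrees. We use a monotonicity property of partial partition functions instead.

### 4.3 Sampling

Following [3], we run a dynamic program on a band around $h$. A fixed band would give only approximate DP, so we choose the band at random in a way that makes the sample exact.

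Let $M$ be the least positive multiple of $m$ such that
$$(2t+1)\,q^{M/2}(1-\sqrt q)^{-2}\le1/2.\tag{6}$$
For $k\ge1$, define
$$B_k=\{c:d_h(c)\le kM\},\qquad\mathcal G_k=\{g:g\triangle h\subseteq B_k\},\qquad Z^{(k)}=\sum_{g\in\mathcal G_k}\mu_h(g).$$
Set $\mathcal G_0=\emptyset$ and $Z^{(0)}=0$.

> **Algorithm CornerHist**
>
> **Input:** $\{(r,\varphi_r):\varphi_r>0\}$ and $\epsilon$. **Output:** a histogram $H$ in the same form.
>
> 1. Compute $q$, $M$ and $Z^{(1)}$.
> 2. Draw $k\ge1$ with probability $2^{-k}$, and compute $Z^{(k)}-Z^{(k-1)}$.
> 3. Accept $k$ with probability $2^{k-2}(Z^{(k)}-Z^{(k-1)})/Z^{(1)}$. If it is rejected, return to step 2.
> 4. Output $H\in\mathcal G_k\setminus\mathcal G_{k-1}$ with probability proportional to $\mu_h(H)$.

Appendix D.3 implements these steps and proves that the output has distribution (5).

# Appendix

## A The corner-weighted distribution

We prove (3) for the distribution (5), starting with a finite, one-sided statement. Write $\theta=1-q$.

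**Lemma 2.** *Let $L\ge b_1\ge\dots\ge b_L\ge0$ be integers. Let $\gamma$ be a positive non-increasing function on $\{0,\dots,L\}$. Let $\kappa(y)=\theta$ for $y<L$, and let $\kappa(L)\in\{\theta,1\}$. Suppose $Y$ is distributed on integer sequences $L\ge y_1\ge\dots\ge y_L\ge0$ with probability proportional to*
$$\kappa(y_1)\,\gamma(y_L)\prod_{j<L}\theta^{\mathbf 1[y_j>y_{j+1}]}\prod_{j\le L}q^{|y_j-b_j|}.$$
*Then for all $1\le i,r\le L$,*
$$\Pr(Y_i\ge r)\le q^{\sum_{j\le i}(r-b_j)_+}.$$

*Proof.* Define $\psi_j(y)=q^{|y-b_j|}\phi_j(y)$, where $\phi_L=\gamma$ and, for $j<L$,
$$\phi_j(y)=\psi_{j+1}(y)+\theta\sum_{z<y}\psi_{j+1}(z).\tag{7}$$
Thus $\psi_j(y)$ is the total weight of positions $j,\dots,L$ given $y_j=y$, omitting $\kappa$. We claim that
$$\psi_j(y+1)\le q\,\psi_j(y)\qquad\text{for }b_j\le y<L.\tag{8}$$
It suffices to show that $\phi_j$ is non-increasing on $\{b_j,\dots,L\}$. For $j=L$ this is an assumption. For $j<L$ and $y\ge b_j\ge b_{j+1}$, backward induction gives
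$$\phi_j(y+1)-\phi_j(y)=\psi_{j+1}(y+1)-(1-\theta)\psi_{j+1}(y)=\psi_{j+1}(y+1)-q\,\psi_{j+1}(y)\le0.$$
This proves (8).

Set $Y_0=L$. Given $Y_{j-1}=y$, the law of $Y_j$ is obtained by normalizing weights that equal $\theta\psi_j(z)$ at each $z<y$ and are at most $\psi_j(y)$ at $z=y$. Suppose $b_j<r\le y$. By (8), the total weight of the values $z\ge r$ is at most
$$\psi_j(r)\Big(\theta\sum_{u=0}^{y-r-1}q^u+q^{y-r}\Big)=\psi_j(r).$$
Again by (8), the total weight of the values $z<r$ is at least
$$\theta\,\psi_j(r)\sum_{u=1}^{r-b_j}q^{-u}=\psi_j(r)\big(q^{-(r-b_j)}-1\big).$$
Hence $\Pr(Y_j\ge r\mid Y_{j-1}=y)\le q^{(r-b_j)_+}$ for all $y\ge r$, the case $r\le b_j$ being trivial. Since $Y_j\ge r$ implies $Y_{j-1}\ge r$,
$$\Pr(Y_j\ge r)\le q^{(r-b_j)_+}\Pr(Y_{j-1}\ge r).$$
Iterating over $j\le i$ completes the proof. ∎

*Proof of (3).* Fix $c=(i,r)$, and take $L$ so large that $h$ and $c$ lie in the box $\{1,\dots,L\}^2$. Condition on $H$ lying in this box. For $g$ in the box,
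$$t(g)=\sum_{j<L}\mathbf 1[g_j>g_{j+1}]+\mathbf 1[g_L>0].$$

Suppose $r>h_i$. Lemma 2 applies to $Y_j=H_j$ and $b_j=h_j$, with $\kappa\equiv\theta$ and $\gamma(y)=\theta^{\mathbf 1[y>0]}$. It bounds the conditional probability of $H_i\ge r$ by $q^{d_h(c)}$.

Suppose $r\le h_i$. Rotate the box by setting $Y_j=L-H_{L+1-j}$ and $b_j=L-h_{L+1-j}$. Lemma 2 applies with $\kappa(y)=\theta^{\mathbf 1[y<L]}$ and $\gamma\equiv1$. The event $H_i<r$ is the event $Y_{L+1-i}\ge L-r+1$, and the exponent given by the lemma is $\sum_{j\ge i}(h_j-r+1)_+=d_h(c)$.

As $L\to\infty$, the probability of the conditioning event tends to one, which proves the first inequality in (3). The second follows from (2). ∎

## B Properties of depth

If $i$ is the $j$th rank of its run, then $d_h(i,h_i+z)\ge jz$. If $i$ is the $j$th rank from the end of a positive run and $z\le h_i$, then $d_h(i,h_i-z+1)\ge jz$. Both are equalities for $z=1$. Since $jz\ge j+z-1$, for every $\rho\in(0,1)$,
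$$\sum_c\rho^{d_h(c)}\le(2t+1)\sum_{j,z\ge1}\rho^{jz}\le\frac{(2t+1)\rho}{(1-\rho)^2}.\tag{9}$$

*Proof of Lemma 1.* Each run has exactly one outside cell of depth one. So $W(h)=t+1$ when $m=1$.

(a) The $j$th rank of a run has $\omega_i\le\lfloor m/j\rfloor$, so each run contributes at most $m\Lambda$. Raising each of the first $i$ counts by $z$ costs $iz$ items, so $\omega_i\ge\lfloor m/i\rfloor$. Hence $W(h)\ge\frac m2\sum_{i\le m}1/i\ge m\Lambda/4$.

(b) For $1\le w\le i$, the last $w$ terms in the formula for depth give
$$\omega_i\le m/w+h_{i-w+1}-h_i.$$
Let $a\in\{1,2,4,\ldots\}$ and $w\le a$. Summing over the block $2a\le i<4a$ and telescoping gives at most $2am/w+(w-1)h_a$. Choose $w=\min\{a,\lceil\sqrt{am/h_a}\rceil\}$, or $w=a$ if $h_a=0$. Then
$$\sum_{2a\le i<4a}\omega_i\le2m+3\sqrt{mah_a}.\tag{10}$$
Monotonicity of $h$ gives $\sum_a ah_a\le2n$, where the sum is over powers of two.

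The case $n=0$ follows from (a). Otherwise, put $x=\sqrt{n/m}$ and split the ranks into three ranges.

- The ranks $i\le1+x$ contribute at most $m+\sqrt{nm}$, since $\omega_i\le m$.
- The ranks $i>m^2(1+x)$ have $h_i\le n/i\le x/m$, so they meet at most $1+x/m$ runs. As $\Lambda\le m$, they contribute at most $m\Lambda+\sqrt{nm}$.
- The remaining ranks are covered by $O(\Lambda)$ blocks. By (10) and the Cauchy–Schwarz inequality, they contribute $O(m\Lambda+\sqrt{nm\Lambda})$.

(c) Put $x=(n/m)^{1/(s+1)}\ge1$. The ranks below $4x$ contribute at most $4mx$, and all other ranks lie in blocks with $a>x$. Only $O(\log2n)$ blocks contribute, because $\omega_i=0$ for $i>n+m$. Their square-root terms in (10) are bounded by the geometric series
$$3\sum_{a>x}\sqrt{Cmn\,a^{1-s}}=O_{C,s}\big(\sqrt{mn\,x^{1-s}}\big)=O_{C,s}(mx).\qquad∎$$

The next lemma shows that the number of shallow cells grows polynomially with depth and is stable under changes to the histogram.

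**Lemma 3.** *For all histograms $g,h$ and all integers $k\ge1$,*
$$|\{c:d_g(c)\le km\}|\le128k^2\,W(h)+16\,\ell_1(g,h).$$

*Proof.* Set $h_j=g_j=\infty$ for $j\le0$. For an integer $w\ge1$ and a real $x>0$, let
$$\nu_h(w,x)=|\{i\ge1:h_{i-w}-h_i\ge x\}|.$$
We use three facts about $\nu$.

First, if $h_{i-w}-h_i\ge y$ for an integer $y\ge1$, then $d_h(i,h_i+y)\le wy$. Therefore
$$\sum_{y=1}^m\nu_h(\lfloor m/y\rfloor,y)\le W(h).\tag{11}$$

Second, a drop of at least $x$ over $u$ consecutive windows forces a drop of at least $x/u$ over one of them. Counts are integers, so
$$\nu_h(uw,x)\le u\,\nu_h(w,\lceil x/u\rceil).\tag{12}$$

Third, suppose $g_{i-w}-g_i\ge z/2$ but $h_{i-w}-h_i<z/4$. Then $i>w$, and either $g_{i-w}-h_{i-w}\ge z/8$ or $h_i-g_i\ge z/8$. Hence
$$\nu_g(w,z/2)\le\nu_h(w,z/4)+|\{j:|g_j-h_j|\ge z/8\}|.\tag{13}$$
The last term sums to $8\ell_1(g,h)$ over the integers $z\ge1$.

Every cell has the form $(i,g_i+z)$ or $(i,g_i-z+1)$ with $z\ge1$, and its depth with respect to $g$ is at least $z$. For $z\le km$, put
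$$y_z=\lceil z/(16k)\rceil\le\min\{m,z\},\qquad w_z=4k\lfloor m/y_z\rfloor\ge2km/z.$$
If $d_g(i,g_i+z)\le km$, then $g_{i-w_z}-g_i\ge z/2$. Otherwise $w_z+1$ terms of the depth would each exceed $z/2$. In the same way, $d_g(i,g_i-z+1)\le km$ implies $g_i-g_{i+w_z}\ge z/2$. By (13) and (12), the number of cells of depth at most $km$ is therefore at most
$$2\sum_{z=1}^{km}\nu_g(w_z,z/2)\le16\,\ell_1(g,h)+8k\sum_{z=1}^{km}\nu_h(\lfloor m/y_z\rfloor,y_z).$$
Each value of $y_z$ occurs at most $16k$ times, so (11) finishes the proof. ∎

For the lower bound, define
$$Q_c=\{c'\le c\}\setminus h,\qquad A(c)=|Q_c|.$$
Then $A(i,r)=\sum_{j\le i}(r-h_j)_+$. This function is non-decreasing, equals $d_h$ outside $h$, and vanishes inside $h$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Note that $Q_c\cap Q_{c'}=Q_{c\wedge c'}$.

**Lemma 4.** *For all cells $c,c'$, we have $A(c\vee c')\,A(c\wedge c')\le A(c)\,A(c')$.*

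*Proof.* Comparable cells give equality. So let $c=(i,r)$ and $c'=(i',r')$ with $i<i'$ and $r>r'$. If $r'\le h_i$, the left side is zero. Otherwise let $\lambda=(r-h_i)/(r'-h_i)$.

The ratio $(r-x)/(r'-x)$ is increasing in $x<r'$. Comparing terms with $j\le i$, and then terms with $i<j\le i'$, gives
$$A(i,r)\ge\lambda A(i,r'),\qquad A(i',r)-A(i,r)\le\lambda\big(A(i',r')-A(i,r')\big).$$
Consequently,
$$\big(A(i',r)-A(i,r)\big)A(i,r')\le A(i,r)\big(A(i',r')-A(i,r')\big).$$
Adding $A(i,r)A(i,r')$ to both sides proves the lemma. ∎

## C Privacy analysis of CornerHist

The generic analysis of the exponential mechanism bounds the likelihood ratio by $q^{-2}$, which is too weak for large $\epsilon$. We use the accuracy bound (3) to control the normalizing constant.

Let $h,h'$ be neighbors, in either order, with $h\triangle h'=\{c\}$. Then $d_h(c)=1$. The ratio $\mu_{h'}(g)/\mu_h(g)$ equals $q^{-1}$ if $c\in g\triangle h$, and equals $q$ otherwise. If $H$ has distribution (5) for the input $h$, then
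$$\frac{Z_{h'}}{Z_h}=q+(q^{-1}-q)\Pr(c\in H\triangle h)\le1+q-q^2.$$
By (1), for every $g$,
$$\frac{\mu_h(g)/Z_h}{\mu_{h'}(g)/Z_{h'}}\le\frac{1+q-q^2}{q}=e^\epsilon.$$
Hence the mechanism is $\epsilon$-DP. ∎

## D Utility analysis of CornerHist

### D.1 Instance-dependent error

Let $H$ be the output on input $g$, and let $h$ be any histogram. By (2), a cell with $(k-1)m<d_g(c)\le km$ satisfies
$$q^{d_g(c)}\le q\cdot q^{(k-1)m}\le\tfrac54e^{-\epsilon}e^{-(k-1)/2}.$$
Summing (3) over all cells and applying Lemma 3,
$$\begin{aligned}\mathbb E[\ell_1(g,H)]&\le\tfrac54e^{-\epsilon}\sum_{k\ge1}e^{-(k-1)/2}\big(128k^2W(h)+16\ell_1(g,h)\big)\\&=O\big(e^{-\epsilon}(W(h)+\ell_1(g,h))\big).\end{aligned}$$
Taking $g=h$ gives the error bound of Theorem 1. Every $g\in\mathcal N(h)$ has $\ell_1(g,h)\le W(h)$, which gives the upper bound of Theorem 2. ∎

### D.2 Worst-case error

*Upper bound in Theorem 3(a).* For $\epsilon\ge1$, we have $q<1/2$ and $q=e^{-\epsilon}(1+O(e^{-\epsilon}))$. By (3) and (9),
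$$\mathbb E[\ell_1(h,H)]\le(2t+1)e^{-\epsilon}\big(1+O(e^{-\epsilon})\big).$$
The claim follows from $2t+1\le\sqrt{8n}+1$. ∎

*Upper bound in Theorem 3(b).* Fix $z\ge1$, let $y=\lceil z/2\rceil$, and group the ranks by the value of $\lfloor h_i/y\rfloor$. If $u$ distinct positive values occur, then $yu^2/2\le n$. So there are at most $1+2\sqrt{n/z}$ groups.

Counts within a group differ by at most $z/2$. The $j$th rank of a group therefore has $d_h(i,h_i+z)\ge jz/2$. If $h_i\ge z$, then the group of $i$ is finite, and $d_h(i,h_i-z+1)\ge jz/2$ when $i$ is $j$th from its end. Using (3) and $e^x-1\ge xe^{x/2}$,
$$\sum_i\Pr(|H_i-h_i|\ge z)\le\frac{2(1+2\sqrt{n/z})}{e^{\epsilon z/4}-1}\le\frac{8(1+2\sqrt{n/z})}{\epsilon z}\,e^{-\epsilon z/8}.$$
An integer random variable $X$ satisfies $\mathbb E X^2\le\sum_{z\ge1}2z\Pr(|X|\ge z)$. Hence
$$\mathbb E[\ell_2^2(h,H)]\le\frac{16}\epsilon\sum_{z\ge1}\big(1+2\sqrt{n/z}\big)e^{-\epsilon z/8}=O\big(\epsilon^{-2}+\sqrt n\,\epsilon^{-3/2}\big).$$
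The second term dominates when $\epsilon\ge1/n$. ∎

### D.3 Exact sampling and time complexity

**Correctness:** Inequality (3) was proved directly for the distribution (5). Combining it with (9) for $\rho=\sqrt q$ and with (6),
$$1-\frac{Z^{(k)}}{Z_h}\le\sum_{c\notin B_k}q^{d_h(c)}\le q^{kM/2}\,\frac{2t+1}{(1-\sqrt q)^2}\le2^{-k}\qquad(k\ge1).$$
It follows that $Z_h\le2Z^{(1)}$ and $Z^{(k)}-Z^{(k-1)}\le2^{1-k}Z_h\le2^{2-k}Z^{(1)}$. So the acceptance probability in step 3 is at most one.

Each histogram $g$ lies in exactly one set $\mathcal G_k\setminus\mathcal G_{k-1}$. A single round outputs it with probability
$$2^{-k}\cdot\frac{2^{k-2}(Z^{(k)}-Z^{(k-1)})}{Z^{(1)}}\cdot\frac{\mu_h(g)}{Z^{(k)}-Z^{(k-1)}}=\frac{\mu_h(g)}{4Z^{(1)}}.$$
Thus the output has distribution (5), and each round succeeds with probability at least $1/4$.

**Listing the band:** Sort the runs, and store prefix sums of their lengths and of their total counts. A depth can then be evaluated by binary search in time $O(\log(t+2))$.

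The ranks that meet $B_k$ are the first $kM$ ranks of each run and the last $kM$ ranks of each positive run, or the whole run if it is shorter. At a fixed rank, depth increases away from the boundary of $h$. Scanning in both directions from the boundary therefore lists $B_k$ with $O(|B_k|)$ evaluations. It also gives integer intervals $J_i\ni h_i$ such that $g\in\mathcal G_k$ exactly when $g_i\in J_i$ for all $i$. These intervals satisfy $\sum_i(|J_i|-1)=|B_k|$.

**The dynamic program:** Within a run, the ranks with $J_i=\{h_i\}$ are consecutive. Merging them into one position changes no weight. Since $|B_k|\ge t+1$, we obtain a finite chain, ending in the forced value zero, with $O(|B_k|)$ position–value pairs.

On this chain, $\mu_h(g)$ is the product of the factors $q^{|g_i-h_i|}$ and $\theta^{\mathbf 1[g_i>g_{i+1}]}$. Its total is computed by recursion (7), restricted to the intervals $J_i$. With running sums, one step takes time linear in the sizes of the two intervals involved.

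For $k\ge2$, add one bit to the state, recording whether some position of the current suffix leaves its interval for $\mathcal G_{k-1}$. The table then gives $Z^{(k)}-Z^{(k-1)}$, and a forward pass through it carries out step 4. A round thus costs $O(|B_k|\log(t+2))$.

**Total cost:** By (2), $q\le e^{-1/(2m)}$. Hence $(1-\sqrt q)^{-1}=O(m)$ and $M/m=O(\log((t+2)m))$. Lemma 3 gives $|B_k|\le128k^2(M/m)^2W(h)$. The rounds are independent, their expected number is at most four, and $\sum_k2^{-k}k^2<\infty$. By Wald's identity, the expected time is
$$O\big(W(h)\log^3((t+2)m)\big).$$
Both $t+1$ and $m$ are at most $W(h)$. This completes the proof of Theorem 1. ∎

## E Lower bounds

Let $\mathcal M$ be $(\epsilon,\delta)$-DP and let $\ell_1(g,g')\le k$. Applying the definition along a path of neighbors gives, for every set $E$,
$$e^{k\epsilon}\Pr(\mathcal M(g)\in E)+\Pr(\mathcal M(g')\notin E)\ge1-\delta ke^{(k-1)\epsilon}.\tag{14}$$
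Write $p_c(g)=\Pr(c\in\mathcal M(g)\triangle g)$, so that the expected $\ell_1$ error at $g$ is $\sum_cp_c(g)$. If $c\in g\triangle g'$ and $E$ is the set of histograms that disagree with $g$ at $c$, then the left side of (14) is $e^{k\epsilon}p_c(g)+p_c(g')$.

### E.1 Lower bound around every histogram

As in Assouad's method and in [1, 2, 7], we embed a hypercube among the inputs. Here the hypercube must fit next to an arbitrary $h$. We construct it by a greedy selection modeled on the Vitali covering lemma.

**Lemma 5.** *For every $h$, there are a histogram $g^\emptyset$ and sets of cells $P_1,\dots,P_K$, disjoint from each other and from $g^\emptyset$, such that:*

1. *$g^S=g^\emptyset\cup\bigcup_{k\in S}P_k$ belongs to $\mathcal N(h)$ for every $S\subseteq\{1,\dots,K\}$;*
2. *$|P_k|\le m$ for every $k$;*
3. *$\sum_k|P_k|\ge W(h)/32$.*

*Proof.* Let $B=\{c\notin h:A(c)\le m\}$, so that $|B|=W(h)$. Process the cells of $B$ in non-increasing order of $A$. Select $c$ if $A(c\wedge c')\le A(c)/4$ for every previously selected $c'$. Any two selected cells then satisfy
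$$|Q_c\cap Q_{c'}|\le\tfrac14\min\{A(c),A(c')\}.\tag{15}$$
In particular, they are incomparable. List them as $c_1,\dots,c_K$, with first coordinates increasing and second coordinates decreasing. Define
$$P_k=Q_{c_k}\setminus\bigcup_{l\ne k}Q_{c_l},\qquad g^\emptyset=h\cup\bigcup_{k\ne l}Q_{c_k\wedge c_l}.$$
Then $g^S=g^\emptyset\cup\bigcup_{k\in S}Q_{c_k}$. Each set $h\cup Q_c$ is downward closed, so $g^S$ is a histogram. It lies between $h$ and $h\cup B$, which proves the first claim. The second holds because $|P_k|\le A(c_k)\le m$.

For $l<k$ we have $c_l\wedge c_k\le c_{k-1}\wedge c_k$. For $l>k$ we have $c_l\wedge c_k\le c_{k+1}\wedge c_k$. So only the two adjacent sets matter in the definition of $P_k$, and (15) gives
$$|P_k|\ge A(c_k)/2.\tag{16}$$

It remains to cover $B$. For $c_k=(i,r)$, let $i^*\ge i$ and $r^*\ge r$ be the largest integers with $A(i^*,r)\le4A(c_k)$ and $A(i,r^*)\le4A(c_k)$. They are finite because $c_k\notin h$. Put $c_k^*=(i^*,r^*)$. Lemma 4, applied to $(i^*,r)$ and $(i,r^*)$, gives $A(c_k^*)\le16A(c_k)$.

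For each $c\in B$, some $k$ satisfies $A(c\wedge c_k)>A(c)/4$: either $c$ was selected itself, or some $c_k$ caused its rejection. Lemma 4 then gives $A(c\vee c_k)\le4A(c_k)$. By monotonicity of $A$, we get $c\le c\vee c_k\le c_k^*$. Thus $B\subseteq\bigcup_kQ_{c_k^*}$, and (16) yields
$$W(h)\le16\sum_kA(c_k)\le32\sum_k|P_k|.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Let $c\in P_k$ and $k\notin S$. The histograms $g^S$ and $g^{S\cup\{k\}}$ are at distance at most $m$ and disagree at $c$. We have $(m-1)\epsilon<1$, so $\delta me^{(m-1)\epsilon}\le e/6<1/2$. By (14),
$$p_c(g^S)+p_c(g^{S\cup\{k\}})\ge\tfrac12e^{-m\epsilon}\ge\tfrac12e^{-1-\epsilon}.$$
For uniformly random $S$, the mean of $p_c(g^S)$ is therefore at least $e^{-\epsilon}/(4e)$. Summing over $c\in\bigcup_kP_k$, the mean error is at least $e^{-\epsilon}W(h)/(128e)$. Since $128e<350$, the theorem follows. ∎

### E.2 Worst-case lower bounds

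*Lower bound in Theorem 3(a).* Let $t\ge0$ be the largest integer with $(t+1)(t+2)/2\le n$, so that $t\ge\sqrt{2n}-3$. Let $h=(t,t-1,\dots,1,0,\ldots)$. Arrange its $2t+1$ cells of depth one along the path
$$(1,t+1),\ (1,t),\ (2,t),\ (2,t-1),\ \dots,\ (t+1,1).$$
If a set $S$ of these cells contains no two consecutive ones, then $h\triangle S$ is a histogram with at most $n$ items.

Give such sets the prior $\pi(S)\propto e^{-\epsilon|S|}$. Deleting a cell from $S$ multiplies its weight by $e^\epsilon$, so each cell belongs to $S$ with probability at most $e^{-\epsilon}$.

Fix a cell $c$ of the path. With probability at least $1-3e^{-\epsilon}$, the set $S$ avoids $c$ and the cells next to it on the path. For each such $S$, put $S'=S\cup\{c\}$. Then $\pi(S')=e^{-\epsilon}\pi(S)$, and (14) with $k=1$ and $\delta=0$ gives
$$\pi(S)\,p_c(h\triangle S)+\pi(S')\,p_c(h\triangle S')\ge e^{-\epsilon}\pi(S).$$
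For fixed $c$, these pairs $\{S,S'\}$ are disjoint. Summing over them and then over $c$, the mean error under $\pi$ is at least
$$(2t+1)e^{-\epsilon}(1-3e^{-\epsilon})=\big(1-O(e^{-\epsilon}+n^{-1/2})\big)\sqrt{8n}\,e^{-\epsilon}.\qquad∎$$

*Lower bound in Theorem 3(b).* Here $m\le n$ and $m\epsilon\le2$. Let $K\ge1$ be the largest integer with $mK(K+1)/2\le n$, so that $K=\Omega(\sqrt{n/m})$. For $x\in\{0,1\}^K$, let $g^x_i=m(K-i+x_i)$ for $i\le K$, and let all later counts be zero. These are histograms with at most $n$ items, and changing one bit of $x$ moves $g^x$ by distance $m$.

Estimate $x_i$ by rounding the $i$th output count to the nearer of its two possible values. By (14), for uniformly random $x$ this estimate is wrong with probability at least $e^{-2}/2$. A wrong estimate implies squared error at least $m^2/4$ in coordinate $i$. The mean squared error is therefore $\Omega(Km^2)=\Omega(\sqrt n\,\epsilon^{-3/2})$. ∎

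## F Proofs of the corollaries

*Proof of Corollary 1.* Let $H$ be the output of CornerHist. Independently, release $N=n+G$, where $\Pr(G=z)\propto e^{-\epsilon|z|}$ on the integers. This is the $\epsilon$-DP geometric mechanism [12]. It has $\mathbb E|G|=1/\sinh\epsilon$ and $\Pr(G\ge x)=\Pr(G\le-x)\le e^{-\epsilon x}$ for $x\ge0$. By composition, the pair $(H,N)$ is $2\epsilon$-DP.

For $\epsilon\ge1$, take $H'=H$ and use $W(h)=t+1\le n+m$.

For $\epsilon<1$, let $T=m\Lambda$. Take $H'=\emptyset$ if $N<T$, and $H'=H$ otherwise. Then
$$\mathbb E[\ell_1(h,H')]\le n\Pr(N<T)+O(W(h))\Pr(N\ge T).$$
The first term is at most $n$. It is also at most $2T$ if $n\le2T$, and at most $ne^{-\epsilon n/2}\le m$ otherwise. So it is $O(W(h))$ by Lemma 1(a).

The second term is $O(W(h))$, and $W(h)=O(n+T)$ by Lemma 1(b). So this term is $O(n)$ if $n\ge T/2$. Otherwise it is $O(Te^{-\epsilon T/2})=O(m\Lambda e^{-\Lambda/2})=O(m)$.

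For the last claim, let $n=\Omega(m)$. If $n\ge m\Lambda$, then $W(h)=O(\sqrt{nm\Lambda})$ by Lemma 1(b). If $n<m\Lambda$, then $n+m=O(n)=O(\sqrt{nm\Lambda})$. ∎

*Proof of Corollary 2.* Summation by parts gives
$$\hat f(h)=\sum_{r\ge1}(f_r-f_{r-1})\,\varphi_{r^+}(h).$$
The first bound follows from Theorem 1 and the identity $\sum_r|\varphi_{r^+}(H)-\varphi_{r^+}(h)|=|H\triangle h|$. For the second, (4) and (2) give
$$\mathbb E|\varphi_{r^+}(H)-\varphi_{r^+}(h)|\le\frac{2q}{1-q}\le\frac2{e^{\epsilon/2}-1}\le\frac4\epsilon.\qquad∎$$
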